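# Generalizing Case Slots with Exceptions: How Many Submodels Must Be Kept?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the tree cut method of Li and Abe can be extended when a noun class may have exceptions, as in 'birds other than penguins.' Their algorithm finds a model of minimum description length (*MDL*) while keeping one submodel for each subtree of the thesaurus. With exceptions, we show that $N^2+1$ submodels suffice for a subtree with $N$ leaves. This holds for MDL and, more generally, for losses $w\psi(\theta)-f\theta$ with $\psi''>0$. We then construct one exponential family for which $\Omega(N^2)$ submodels are necessary when leaves are weighted. The exponent 2 is therefore exact for this class of losses.

For MDL itself, and for least squares, we construct examples that need $\Omega(N^{1.58})$ submodels with weighted leaves and $\Omega(N^{1.29})$ with unit weights. The MDL examples use very large samples, and the exact exponent for these two losses remains open. The same bounds hold, up to constants, for the number of pieces in the exact dynamic program for Potts segmentation of a tree.

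**Keyword:** Tree Cut Model, Exceptions, MDL Principle, Potts Model, Functional Pruning, Lower Bounds

## 1 Introduction

We consider the problem of generalizing the observed values of a case slot to thesaurus classes that may have exceptions. In the method of (Li & Abe 95), the classes form a *cut* in the thesaurus tree, and the algorithm Find-MDL selects the best cut in one bottom-up pass. It is efficient because the best cut of a subtree does not depend on how the rest of the sample is distributed.

A cut is an expensive way to express an exception. To separate 'penguin' from BIRD, it must split every class between the two into all of its children. A natural remedy is to let classes be nested, and to assign each noun to the most specific chosen class above it. Such models are known in databases as longest-prefix-match histograms (Reiss et al. 06). The best submodel of a subtree now depends on the probability that it inherits from above, so a bottom-up method has to keep a list of submodels. We ask how long the list must be.

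The same question arises in fitting a piecewise constant signal with a penalty for each jump, which is called the Potts problem. On a path, the technique of *functional pruning* keeps only linearly many pieces (Johnson 13; Rigaill 15; Maidstone et al. 17). On general graphs approximations are used (Fan & Guan 18). For the related truncated total variation penalty on trees, the analysis of (Kolmogorov et al. 16) gives only an exponential bound on the number of pieces.

The closest work is (Li & Han 26). It solves the Potts problem on any tree with polynomial oracle complexity when the costs lie in a weak Chebyshev space of fixed degree, and it reports a near-quadratic exponent for quadratic costs. (Our comparison rests on its abstract, which states no lower bound.) Polynomial solvability is thus known, and we do not claim a faster algorithm.

Our contribution is the exact exponent of the list length over a class of one-parameter losses, together with superlinear examples for the two standard losses. We know of no earlier superlinear lower bound for this problem. Table 1 summarizes the results.

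| Loss | Leaf weights | Necessary in the worst case | Sufficient |
|---|---|---|---|
| MDL or least squares | all equal | $\Omega(N^{\log_4 6})$ | $N^2+1$ |
| MDL, or any potential of Subsection 2.2 | arbitrary | $\Omega(N^{\log_2 3})$ | $N^2+1$ |
| one fixed exponential family | arbitrary | $\Omega(N^2)$ | $N^2+1$ |

Table 1: Number of submodels for a subtree with $N$ leaves

## 2 The Problem Setting

### 2.1 Models with Exceptions

A thesaurus is a rooted tree. Each leaf $n$ has a frequency $f(n)$ in a sample $S$, and a weight $w(n)>0$. The setting of Li and Abe has $w\equiv1$. A general weight may count the nouns that a leaf stands for, or give a reference frequency as in (Abe & Li 96). We write $f(C)$ and $w(C)$ for sums over a set $C$ of leaves.

A *model with exceptions* is a set $X$ of *marked* nodes containing the root. The class of a marked node consists of the leaves for which it is the nearest marked ancestor, where a node counts as its own ancestor. The maximum likelihood estimate for a leaf $n$ in class $C$ is
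$$\hat P(n)=\frac{f(C)}{|S|}\cdot\frac{w(n)}{w(C)}.$$
Up to terms independent of $X$, the description length in nats is
$$L(X)=\lambda|X|-\sum_C f(C)\ln\frac{f(C)}{w(C)},\qquad \lambda=\tfrac12\ln|S|+b. \tag{1}$$
Here $b\ge0$ is the cost of naming a node, and may depend on the tree. Classes with $f(C)=0$ contribute zero to the sum.

### 2.2 General Losses

A *potential* is a twice continuously differentiable function $\psi:\mathbb R\to\mathbb R$ with $\psi''>0$. Give leaf $n$ the loss
$$\ell_n(\theta)=w(n)\psi(\theta)-f(n)\theta .$$
The data $f(n)$ may now be real. We assume throughout that each $\ell_n$ is bounded below and tends to $+\infty$ as $\theta\to+\infty$. For a penalty $\lambda>0$, the criterion is
$$L(X)=\lambda|X|+\sum_C\ \inf_\theta\sum_{n\in C}\ell_n(\theta). \tag{2}$$

With $\psi=e^\theta$ this is (1) plus a constant, because $\inf_\theta(we^\theta-f\theta)=f-f\ln(f/w)$. With $\psi=\theta^2/2$ it is the least squares Potts problem with observations at the leaves. When $\psi$ is a log-partition function, it is penalized likelihood in the corresponding exponential family.

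### 2.3 Sufficient Lists

Fix $\psi$, $\lambda$, and a thesaurus $T$ with its data. A *submodel* is any set of nodes of $T$, and need not contain the root. A *context* is a larger thesaurus, with further data, that has $T$ as the subtree at a non-root node.

A list of submodels is *sufficient* if, in every context, some optimal model restricts on $T$ to a member of the list. We denote by $K(T)$ the least length of a sufficient list. This quantity does not depend on any algorithm or data structure.

## 3 Generalization with Exceptions Based on MDL

### 3.1 Calculating the Description Length

Suppose that the leaves with no marked ancestor inside the subtree at $v$ inherit the parameter $\theta$. Let $g_v(\theta)$ be the least cost of a submodel of that subtree. Let $\bar g_v(\theta)$ be the least cost with $v$ unmarked. Then
$$\bar g_v=\begin{cases}\ell_v&\text{if $v$ is a leaf},\\ \sum_{u\text{ child of }v}g_u&\text{otherwise},\end{cases}\qquad g_v=\min\{\bar g_v,\ \lambda+\inf\bar g_v\}. \tag{3}$$
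This is the usual functional pruning recursion, and it takes the place of Find-MDL.

Each $g_v$ is constant for large $\theta$. Define the *saving* $h_v=g_v(+\infty)-g_v$, and write $z^+=\max(z,0)$. For a leaf, (3) gives $h_v=(\lambda+\inf\ell_v-\ell_v)^+$. For an internal node it gives
$$h_v=\Big(\sum_u h_u-c_v\Big)^+,\qquad c_v=\Big(\sup_\theta\sum_u h_u(\theta)-\lambda\Big)^+, \tag{4}$$
where $u$ ranges over the children of $v$.

The cost of a fixed submodel lies in the space $\mathcal F$ spanned by $1$, $\theta$ and $\psi$. A *piece* of a function is a maximal interval of positive length on which it agrees with one member of $\mathcal F$.

### 3.2 A Quadratic Bound

The truncation in (4) can double the number of pieces, so the direct bound is exponential in the depth of the tree. The following bound holds for trees of every shape. It is proved in Appendix A.

**Proposition 1** *For every potential and every thesaurus $T$ with $N$ leaves and data as in Subsection 2.2, we have $K(T)\le N^2+1$. The function $g$ at the root of $T$ has at least $K(T)$ and at most $2N^2+1$ pieces.*

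The proof splits the formula (4) at one node, as in formula balancing (Brent 74), and chooses that node on a heavy path (Sleator & Tarjan 83). A constant factor lost at each split would raise the exponent. We avoid this loss by carrying through the induction a quantitative gain for trees that are out of balance.

## 4 Worst-Case Examples

Our examples are first built as simpler objects. Put
$$B(\theta,m)=\psi(\theta)-\psi(m)-\psi'(m)(\theta-m).$$
A *bell* of weight $w>0$ and center $m$ is a function $\gamma-wB(\theta,m)$. A *score tree* is a rooted tree in which each node $v$ carries a function $\varphi_v$ that is either a bell or a negative constant.

A *branch* is a set $A$ of nodes closed under taking ancestors. Its score is $\varphi_A=\sum_{v\in A}\varphi_v$, with $\varphi_\emptyset=0$. A nonempty branch is *exposed* if at some $\theta$ it scores strictly more than every other branch, including the empty one.

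Appendix B turns a score tree with $r$ nodes and $K$ exposed branches into a thesaurus with at most $4r$ leaves and $K(T)\ge K$.

### 4.1 Example 1: MDL and Least Squares

Consider the function
$$\big(2-(\theta-1)^2\big)^+ +\big(2-(\theta+1)^2\big)^+ .$$
It is made of two bells, but has three peaks of equal height, at $-1$, $0$ and $1$. A slight perturbation of it imitates any given bell near all three peaks at once. Substituting such a perturbation for every bell doubles the number of bells and triples the number of exposed branches.

The perturbation changes the weights. A second substitution, with four bells and six peaks, keeps them equal. Appendix C gives both.

**Proposition 2** *For the MDL criterion (1) and every $k\ge1$, there are thesauri with integer frequencies such that:*

*(a) $T$ has at most $4^{k+1}$ leaves, all of weight one, and $K(T)\ge6^k$;*

*(b) $T$ has at most $2^{k+3}$ leaves, with integer weights, and $K(T)\ge3^k$.*

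*In each case, the contexts that force the bound have integer frequencies, a common tree and a common sample size, and $\lambda$ is the value that (1) assigns to them. With real data, (a) also holds for least squares. With real data and weights, (b) holds for every potential.*

### 4.2 Example 2: The Exponent Two Is Attained

A score is an affine function of the point $(\theta,\psi(\theta))$. If we may choose the potential, we can first build a convex polygonal chain in the plane and then pass the graph of $\psi$ close to its edges. Two perturbed copies of a chain cross in the middle of each edge and again near each interior vertex. Adding the copies and truncating turns $s$ edges into $4s-1$. Appendix D finds a perturbation of the new chain that allows this step to be repeated.

**Proposition 3** *There is one potential $\psi^*$, the log-partition function of an exponential family on a countable subset of $[0,\infty)$, with the following property. For every $k\ge1$, some thesaurus $T$ with at most $2^{k+3}$ leaves, and with real weights and data, has $K(T)\ge(2\cdot4^k+1)/3$.*

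For $\psi^*$ and $N\ge16$ a power of two, the largest $K(T)$ over thesauri with at most $N$ leaves thus lies between $N^2/96$ and $N^2+1$.

Multiplying pieces by recursion is a familiar idea from parametric shortest paths (Carstensen 83) and deep rectifier networks (Montúfar et al. 14). Those constructions reuse intermediate results. In a tree, every further use requires a separate copy, and each copy adds to $N$.

## 5 Conclusions

Allowing exceptions replaces the single submodel of Find-MDL by a list. We have shown that: (1) a list of length $N^2+1$ always suffices; (2) this order is attained by a fixed exponential family with weighted leaves; (3) the list can be polynomially longer than $N$ even for MDL with unit weights.

Our lower bounds concern sufficient lists and explicit representations of (3). They do not bound the running time of arbitrary algorithms. The MDL examples need very large samples, so they say little about typical corpora. For MDL and least squares, the exponent remains undetermined between $\log_2 3$ and $2$ with weights, and between $\log_4 6$ and $2$ without them.

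## A Proof of Proposition 1

### A.1 Preliminaries

Let $\mathcal H_0=\{0\}$. Let $\mathcal H_1$ consist of the functions $(c-\ell)^+$, where $c$ is real and $\ell$ is a leaf loss. For $N\ge2$, let $\mathcal H_N$ consist of the functions $(h'+h''-c)^+$ with $c\ge0$, $h'\in\mathcal H_i$, $h''\in\mathcal H_{N-i}$ and $0<i<N$. We call $N$ the *size*, and fix a representation of each function we use.

Sizes add under addition, and $h\mapsto(h-c)^+$ preserves size for $c\ge0$. By (4), the saving at the root of $T$ lies in $\mathcal H_N$. Every $h\in\mathcal H_N$ is nonnegative, vanishes for large $\theta$, and is the maximum of finitely many members of $\mathcal F$.

Let $s(h)$ count the distinct nonzero members of $\mathcal F$ that occur on pieces of $h$. Since $\psi''>0$, two distinct members of $\mathcal F$ agree at no more than two points. The sequence of pieces therefore contains no alternation $a\dots b\dots a\dots b$. Such a sequence on $q$ symbols, with no immediate repetition, has length at most $2q-1$ (Sharir & Agarwal 95). Hence $h$ has at most $2s(h)$ breakpoints. The last piece of a sum is zero, so
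$$s\Big(\sum_i h_i\Big)\le2\sum_i s(h_i). \tag{5}$$

We will prove that $s(h)\le N^2$ for $h\in\mathcal H_N$. This gives the upper bound on pieces.

To bound $K(T)$, choose one submodel for each distinct function occurring on a piece of $g$. There are at most $N^2+1$ of these, and the minimum of their costs is $g$. Now fix a context and its marks outside $T$. The total cost is an infimum over $\theta$ of the submodel's cost plus a term independent of the submodel. A finite minimum commutes with this infimum, so the list is sufficient. This also shows that $g$ has at least $K(T)$ pieces.

### A.2 The Induction Hypothesis

Clearly $s(h)\le N^2$ for $N\le1$. For $N\ge2$, put $H_0=h$ and repeatedly follow the larger summand:
$$H_{j-1}=(l_j+H_j-c_j)^+,\qquad j=1,\dots,m,$$
until $H_m$ has size one. Let $l_j$ and $H_j$ have sizes $a_jN\le t_jN$. In particular $a_m=t_m=1/N$. Define
$$r_j=\sum_{i<j}a_i,\qquad \sigma_j=\sum_{i<j}a_i^2,\qquad e_j=2r_j^2+2\sigma_j+(t_j-a_j)^2 .$$
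Then $r_j+a_j+t_j=1$ and $\sigma_j\le r_j^2$, and
$$r_j^2+2\sigma_j+2a_j^2+2t_j^2=1-2r_j+e_j. \tag{6}$$
Write $s(h)=(1-G)N^2$ and $e=\min_je_j\ge0$. We prove by induction that
$$G\ge\min\{8/75,\ e/4\}. \tag{7}$$
We may thus assume (7) for sizes $2,\dots,N-1$, and the square bound for all sizes below $N$.

Let $R_j\in\mathcal H_{r_jN}$ be obtained from $h$ by replacing $H_{j-1}$ with zero. Let $\Sigma_j=l_1+\dots+l_j+H_j$. Unrolling the recursion gives
$$h=\max\{R_j,\ \Sigma_j-c_1-\dots-c_j\}.$$
Wherever the second term is strictly larger, $\Sigma_j>0$. So for any $y$ in one of the classes $\mathcal H_i$,
$$s(h+y)\le s(R_j+y)+s(\Sigma_j+y). \tag{8}$$
Taking $y=0$, and using (5), (6) and induction, we obtain
$$G\ge2r_j-e_j\qquad\text{for every }j. \tag{9}$$

### A.3 Nearly Balanced Splits

We claim that
$$G\ge\eta\left(\tfrac13-\eta\right)-r_j^2\qquad\text{whenever }\ \eta=2t_j-1\in[0,\tfrac14]. \tag{10}$$
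Write $\Sigma_j=H_j+y$. The two summands have sizes $\beta N$ and $\alpha N$, where $\beta=(1+\eta)/2$ and $\alpha=(1-\eta)/2$. By (8), it suffices to show that $Z=s(H_j+y)/N^2$ is at most $1+\eta^2-\eta/3$.

For $\eta=0$ this follows from (5). Otherwise $H_j$ has size at least two, and satisfies (7) with its own quantities $G'$ and $e'$. By (5),
$$Z\le2\alpha^2+2\beta^2(1-G')=1+\eta^2-2\beta^2G'. \tag{11}$$
Next apply (8) to $H_j$ and $y$, at an index attaining $e'$. Let $r'<1$ be the value of $r$ at that index. The first sum on the right of (8) has size $(\beta r'+\alpha)N<N$. Using (5), (6) and $\alpha\le\beta$, we get
$$Z\le(\beta r'+\alpha)^2+\beta^2(1-2r'+e'-r'^2)+2\alpha^2\le\beta^2(1+e')+3\alpha^2. \tag{12}$$

If $G'\ge8/75$, then (11) suffices, because $4(1+\eta)^2\ge25\eta$ on $[0,\frac14]$. Otherwise $e'\le4G'$. Two thirds of (11) plus one third of (12) then gives
$$Z\le\tfrac73\alpha^2+\tfrac53\beta^2=1+\eta^2-\eta/3 .$$
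This proves (10).

### A.4 Splitting Further Down

We claim that
$$G\ge\tfrac13-2\sigma_j-\tfrac43D^3-\tfrac1{324}\qquad\text{whenever }\ D=\tfrac23-r_j\ge0. \tag{13}$$
We use downward induction on $j$. Put $a^*=2D^2/(1+2D)$. Since $0\le D\le\frac23$, we have $a^*\le D$ and $a^*<\frac12(\frac13+D)$. Also $a_j+t_j=\frac13+D$.

Suppose first that $a_j\ge a^*$. This always holds for $j=m$, where $a_m=t_m$. Inequality (9) can be rewritten as
$$G\ge\tfrac13-2\sigma_j-3D^2+4a_jt_j .$$
Since $a^*\le a_j\le t_j$, we have $a_jt_j\ge a^*(\frac13+D-a^*)$. Now (13) follows from
$$3D^2-4a^*\left(\tfrac13+D-a^*\right)-\tfrac43D^3=\frac{D^2(1-4D)}3\left(\frac{1-2D}{1+2D}\right)^2\le\frac1{324}.$$
The last step uses $D^2(1-4D)\le1/108$.

Suppose instead that $a_j<a^*$. Then $j<m$, and (13) holds at $j+1$, with $D-a_j$ in place of $D$. It implies (13) at $j$, because
$$\tfrac43D^3-\tfrac43(D-a_j)^3-2a_j^2=2a_j\big(2D^2-(1+2D)a_j\big)+\tfrac43a_j^3\ge0 .$$

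### A.5 Completing the Induction

Let $j$ be the last index with $r_j\le\frac14$. Put $r=r_j$ and $\delta=t_j-a_j$. Then $e_j\le4r^2+\delta^2$. We also have $r+a_j>\frac14$: this follows from the choice of $j$ if $j<m$, and from $r+a_m=1-1/N$ otherwise. Since $a_j=(1-r-\delta)/2$, it follows that $\delta<\frac12+r$.

*Case 1: $r\ge\frac16$.* The function $\frac13-2r^2-\frac43(\frac23-r)^3$ is concave on $[\frac16,\frac14]$. Its values at the endpoints are $\frac19$ and $\frac{145}{1296}>\frac19$. By (13), $G\ge\frac19-\frac1{324}>\frac8{75}$.

*Case 2: $r<\frac16$ and $\delta\ge\frac14$.* Here $j<m$ and $r_{j+1}=(1+r-\delta)/2<\frac12$. Inequality (13) at $j+1$ gives $G-e_j/4\ge W(r,\delta)-\frac1{324}$, where
$$W(r,\delta)=\tfrac13-3r^2-\tfrac12(1-r-\delta)^2-\tfrac16\left(\tfrac13+\delta-r\right)^3-\tfrac14\delta^2 .$$
This function is concave on the quadrilateral $0\le r\le\frac16$, $\frac14\le\delta\le\frac12+r$. At the vertices it takes the following values.

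| $(r,\delta)$ | $(0,\frac14)$ | $(0,\frac12)$ | $(\frac16,\frac14)$ | $(\frac16,\frac23)$ |
|---|---|---|---|---|
| $10368\,W$ | 35 | 512 | 541 | 296 |

All four exceed $10368/324=32$. Hence $G\ge e_j/4$.

*Case 3: $\delta<\frac14$ and $\delta/5\le r<\frac16$.* By (9), we have $G\ge e_j/4$ provided that $e_j\le8r/5$. For $r\le\frac1{20}$, this holds because $e_j\le29r^2$. For $\frac1{20}\le r\le\frac16$, it holds because $8r/5-4r^2\ge\frac7{100}>\delta^2$.

*Case 4: $\delta<\frac14$ and $r<\delta/5$.* Here $\eta=2t_j-1=\delta-r$ lies in $[\frac45\delta,\delta]$. Therefore
$$\eta\left(\tfrac13-\eta\right)\ge\eta\left(\tfrac43\delta-\eta\right)\ge\tfrac13\delta^2\ge2r^2+\tfrac14\delta^2 .$$
By (10), $G\ge r^2+\delta^2/4\ge e_j/4$.

Thus (7) holds in every case. □

## B From Score Trees to Thesauri

A leaf of weight $w$ has *center* $m$ if $f=w\psi'(m)$. For $\lambda=1$, its saving is the *bump* $(1-wB(\theta,m))^+$. A bump has bounded support and attains its maximum, 1, only at $m$.

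**Lemma 1** *Suppose a score tree has $r$ nodes and $K$ exposed branches. Then, for $\lambda=1$, there are a thesaurus $T$ with at most $4r$ leaves and $K$ contexts, such that optimal models in different contexts always differ on $T$.*

*The contexts have a common tree and common weights. Each has a spare leaf outside $T$ whose center may be chosen freely. If $\psi=\theta^2/2$ and all bells have the same weight, then all leaves can be given that weight.*

**Proof.** Let $A_i$ be exposed at $\theta_i$. Write $\varphi_v=\gamma_v-w_vB(\theta,m_v)$ at a bell node, and $\varphi_v=\gamma_v$ at a constant node. Multiply all scores by a small positive number, so that $\sum_v|\gamma_v|<\frac13$ and $w_vB(\theta_i,m_v)<1$ for all bell nodes $v$ and all $i$.

*The thesaurus.* The nodes of the score tree become the internal nodes of $T$. To each bell node $v$, attach a leaf of weight $w_v$ and center $m_v$. Let $I$ be a bounded open interval containing every $\theta_i$ and the supports of these bumps.

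Put $d_v=1-\gamma_v$ at a bell node and $d_v=-\gamma_v$ at a constant node, so that $0<d_v<2$. Choose intervals $I_v$ disjoint from $I$ and from each other. To each node $v$, attach three more leaves whose bumps are supported in $I_v$ and whose sum has maximum $1+d_v$.

Such leaves exist. With a large weight, we can start from three disjoint bumps and slide them together inside $I_v$. The maximum of their sum moves continuously from 1 to 3. For $\psi=\theta^2/2$, any prescribed weight works if $I_v$ is long enough.

*The savings.* We verify three facts from the bottom up:

1. The threshold $c_v$ in (4) equals $d_v$.
2. On $I$, the saving $h_v$ is at most the sum of $|\gamma_u|$ over the subtree at $v$.
3. Outside $I$, the saving $h_v$ is supported in the intervals $I_u$ of that subtree.

Consider the sum of the savings of the children of $v$. On $I$ it is at most $\frac43$ at a bell node and at most $\frac13$ at a constant node, and so is less than $1+d_v$. On $I_v$ its maximum is $1+d_v$. Elsewhere at most one child contributes, and every saving is at most 1. This proves the first fact. The other two then follow from (4).

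Since $c_v>0$, the advantage of leaving $v$ unmarked is $\lambda+\inf\bar g_v-\bar g_v=\sum_uh_u-c_v$. Near $\theta_i$, this equals $\varphi_v$ plus the savings of the children of $v$ in the score tree. By induction, it is the best score of a nonempty branch of the subtree at $v$.

The branch $A_i$ is the unique best branch near $\theta_i$. The advantage is therefore positive for $v\in A_i$, and negative for each score tree node outside $A_i$ whose parent is in $A_i$. So for $\theta$ near $\theta_i$, in every submodel optimal for $\theta$, the internal nodes with no marked ancestor are exactly those of $A_i$.

*The contexts.* Context $i$ has a new root. Its children are $T$, the spare leaf, and $E$ identical leaves with center $\theta_i$. Let $b_i$ be the bump of these $E$ leaves.

Take any optimal model and an optimal parameter $\theta$ for its root class. Such a parameter exists because every leaf has a center. By (3), $\theta$ maximizes the sum of the savings of the root's children, and the restriction of the model to $T$ is optimal for $\theta$. The tree $T$ and the spare leaf each save between 0 and 1, so $b_i(\theta)\ge1-2/E$. For large $E$, this forces $\theta$ to be near $\theta_i$. The restriction to $T$ then determines $A_i$. □

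## C Proof of Proposition 2

We first take $\psi=\theta^2/2$, so that the bells are the strictly concave quadratics. Both constructions start from a single node with score $1-\theta^2$, which has one exposed branch.

### C.1 Six Peaks from Four Bells

Let $\rho=2+\sqrt3$, so that $\rho^2-4\rho+1=0$. Put $(a_1,a_2,a_3)=(1,\rho,\rho^2)$ and
$$q_0=-\theta^2,\qquad q_i=\theta^2-2(\theta-a_i)^2\quad(i=1,2,3).$$
All four have leading coefficient $-1$. For $J\subseteq\{1,2,3\}$, let $Q_J=q_0+\sum_{i\in J}q_i$. The maximum of $Q_J$ is:

- $0$, if $|J|\le1$;
- $-\frac23(a_i^2-4a_ia_j+a_j^2)$, if $J=\{i,j\}$;
- $(\sum a_i)^2-2\sum a_i^2=-5\rho^2$, if $|J|=3$.

Thus $Q_J=-(1+|J|)(\theta-x_J)^2$ for the six sets $\emptyset,\{1\},\{2\},\{3\},\{1,2\},\{2,3\}$. Their peaks $x_J$ are the distinct numbers
$$0,\quad1,\quad\rho,\quad\rho^2,\quad\tfrac23(1+\rho),\quad\tfrac23(\rho+\rho^2).$$
The other two functions $Q_J$ are negative everywhere.

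Take a score tree with $\varphi_v=\gamma_v-(\theta-m_v)^2$ at every node. Replace each $v$ by a node $v_0$ with three children $v_1,v_2,v_3$. For each old child $u$ of $v$, make $u_0$ a further child of $v_0$. Give $v_i$ the score
$$\gamma_v+\varepsilon^{-2}q_i(\theta-\varepsilon m_v).$$
A new branch consists of an old branch $A$ and a set $J_v\subseteq\{1,2,3\}$ for each $v\in A$.

Fix one of the six sets $J$, and put $\theta=x_J+\varepsilon z$. If $J_v=J$, the nodes replacing $v$ contribute exactly $(1+|J|)\varphi_v(z)$. Otherwise their contribution tends to $-\infty$ as $\varepsilon\to0$. For small $\varepsilon$, each old branch exposed at $z$ therefore yields six exposed branches, and all of these are distinct.

Multiplying the new scores by $\varepsilon^2$ restores the leading coefficient $-1$. After $k$ steps we have $4^k$ bells of equal weight and at least $6^k$ exposed branches. Lemma 1 gives (a) for least squares, after rescaling the criterion so that the weights are one.

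### C.2 Three Peaks from Two Bells

Let $\kappa=(2-\sqrt2)/4$, and put
$$F_\pm=2-(\theta\mp1)^2,\qquad U_\pm=(\theta\mp1)\pm\kappa(\theta\mp1)^2 .$$
Then $F_++F_-=2-2\theta^2$ and $U_++U_-=\sqrt2\,\theta$.

Take a binary score tree with bells at the leaves and negative constants elsewhere. Replace each leaf, with score $\varphi=-\alpha\theta^2+\beta\theta+\gamma$, by a node with constant score $\gamma-2\alpha/\varepsilon^2$. Give this node two children, with scores
$$\alpha F_\pm/\varepsilon^2+\beta U_\pm/\varepsilon .$$
For small $\varepsilon$, the constant is negative and the children are bells.

For $J=\{+\},\{-\},\{+,-\}$, evaluate at $\theta=1+\varepsilon z$, $\theta=-1+\varepsilon z$ and $\theta=\varepsilon z/\sqrt2$, respectively. As $\varepsilon\to0$, the total score of the new node and the children in $J$ tends to $\varphi(z)$. With any other set of children, including none, it tends to $-\infty$.

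Each exposed branch therefore yields three. After $k$ steps there are fewer than $2^{k+1}$ nodes and at least $3^k$ exposed branches.

For a general potential, replace $\theta$ by $\theta/\varepsilon$ and $\theta^2$ by $2B(\theta,0)/(\varepsilon^2\psi''(0))$ in every score, using a new small $\varepsilon$. The new score at $\varepsilon z$ tends to the old score at $z$, so exposed branches remain exposed. Each nonconstant score has the form $a+f\theta-w\psi$ with $w>0$ and $f/w=\psi'(0)+O(\varepsilon)$. This ratio lies in the range of $\psi'$, so the score is a bell. Lemma 1 now gives (b) for every potential.

### C.3 Integer Frequencies and the MDL Penalty

Take either least squares example with $\lambda=1$, together with its contexts. Denote the weights by $\alpha_n$ and the centers by $m_n$. In each context, choose the center of the spare leaf so that $\sum_n\alpha_nm_n=0$. The criterion is
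$$|X|-\tfrac12\sum_C\alpha(C)\,m(C)^2, \tag{14}$$
where $m(C)$ is the weighted mean of the centers in the nonempty class $C$.

For large $M$, put
$$\varepsilon=\sqrt{\frac{\ln M}{2M}},\qquad w(n)=\lfloor M\alpha_n\rfloor,\qquad f(n)=\lfloor w(n)(1+\varepsilon m_n)\rfloor .$$
Adjust the frequency of the spare leaf by $O(1)$ so that $\sum f(n)=\sum w(n)$. The data on $T$ and the sample size are then the same in all contexts. So is $\lambda=\frac12\ln M+O(1)$.

For a nonempty class, $f(C)-w(C)=M\varepsilon\,\alpha(C)m(C)+O(1)$. Taylor expansion gives
$$f(C)\ln\frac{f(C)}{w(C)}=f(C)-w(C)+\tfrac12M\varepsilon^2\big(\alpha(C)m(C)^2+o(1)\big).$$
The linear terms sum to zero over the classes. Hence (1), divided by $\frac12\ln M$, converges to (14).

There are finitely many models and contexts. For large $M$, every MDL-optimal model is therefore optimal for (14), and the lower bounds carry over. In case (a) all the $w(n)$ are equal, and replacing them by one changes (1) only by a constant. □

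## D Proof of Proposition 3

### D.1 Chains in the Plane

A *planar tree* is a binary tree in which each node $v$ has two labels, $\varphi_v$ and $U_v$. At a leaf, both are affine functions of $(x,y)$, and $\varphi_v$ has a negative coefficient of $y$. At an internal node, both are constants, and $\varphi_v<0$. Labels are summed over branches as before.

A *chain* of length $s$ and tolerance $\tau$ consists of points $p_0,\dots,p_s$ and distinct nonempty branches $A_1,\dots,A_s$ such that:

1. At $p_i$, every nonempty branch has $\varphi_A\le0$. Equality holds exactly for those of $A_i$ and $A_{i+1}$ that exist.
2. $|U_{A_i}(p_{i-1})+1|<\tau$ and $|U_{A_i}(p_i)-1|<\tau$ for each $i$.

Assume $\tau<\frac12$. Each $A_i$ contains a leaf, since otherwise its score would be a negative constant. The zero set of $\varphi_{A_i}$ is thus the line through the distinct points $p_{i-1}$ and $p_i$. On the open segment between them, every other nonempty branch is negative, because it cannot vanish at both ends. Consecutive lines meet only at $p_i$, because $\varphi_{A_i}(p_{i+1})<0$.

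**Lemma 2** *If a planar tree has a chain of length $s$ and tolerance $\tau<\frac12$, then some planar tree with twice as many leaves has a chain of length $4s-1$ and tolerance $7\tau$.*

**Proof.** Join two copies of the tree under a root with $\varphi=-\frac23$ and $U=0$. Label the copies as follows.

| | new score at $v$ | new second label at $v$ |
|---|---|---|
| first copy | $P_v=\varphi_v/\varepsilon+U_v$ | $3U_v-\frac32P_v$ |
| second copy | $Q_v=\varphi_v/\varepsilon-U_v$ | $3U_v+\frac32Q_v$ |

In addition, subtract 1 from the second label at the root of the first copy, and add 1 to it at the root of the second copy. For small $\varepsilon$, the result is a planar tree.

A nonempty new branch is a pair $(A,A')$ of possibly empty old branches, with score $P_A+Q_{A'}-\frac23$. Its second label is the sum of
$$3U_A-\tfrac32P_A-1\qquad\text{and}\qquad3U_{A'}+\tfrac32Q_{A'}+1, \tag{15}$$
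where a term is omitted if its branch is empty.

Define new points by the following equations.

| Point | Range | Equations |
|---|---|---|
| $q_i^-$ | $1\le i\le s$ | $P_{A_i}=0,\quad Q_{A_i}=\frac23$ |
| $q_i^+$ | $1\le i\le s$ | $P_{A_i}=\frac23,\quad Q_{A_i}=0$ |
| $p_i^-$ | $1\le i<s$ | $P_{A_i}=\frac23,\quad Q_{A_{i+1}}=0$ |
| $p_i^+$ | $1\le i<s$ | $P_{A_i}=0,\quad Q_{A_{i+1}}=\frac23$ |
| $p_0^+$ | | $Q_{A_1}=\frac23,\quad U_{A_1}=U_{A_1}(p_0)$ |
| $p_s^-$ | | $P_{A_s}=\frac23,\quad U_{A_s}=U_{A_s}(p_s)$ |

The equations for $q_i^\pm$ say that $\varphi_{A_i}=\varepsilon/3$ and $U_{A_i}=\pm\frac13$. These points exist and converge, as $\varepsilon\to0$, to interior points of the segment $p_{i-1}p_i$. For $p_i^\pm$, multiply the equations in $P$ and $Q$ by $\varepsilon$. The system then tends to a nonsingular linear system with solution $p_i$. So these points exist for small $\varepsilon$ and converge to $p_i$.

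At each new point, the table prescribes one or two of the values $P_A$ and $Q_A$. We claim that all other such values, for nonempty $A$, are negative when $\varepsilon$ is small. If $\varphi_A<0$ at the limit point, both values tend to $-\infty$. The only remaining values occur at $p_i^\pm$. They are
$$P_{A_{i+1}}=Q_{A_{i+1}}+2U_{A_{i+1}}\qquad\text{and}\qquad Q_{A_i}=P_{A_i}-2U_{A_i},$$
whenever the branch in question exists. Each is at most $\frac23-2+2\tau+o(1)<0$, which proves the claim.

It follows that condition 1 holds for the points
$$p_0^+,\ q_1^-,\ q_1^+,\ p_1^-,\ p_1^+,\ q_2^-,\ \dots,\ q_s^+,\ p_s^-$$
and the $4s-1$ distinct branches in the next table. The last two columns evaluate (15), using the nominal values $U_{A_i}(p_{i-1})=-1$ and $U_{A_i}(p_i)=1$.

| Branch | From | To | Label at start | Label at end |
|---|---|---|---|---|
| $(\emptyset,A_i)$ | $p_{i-1}^+$ | $q_i^-$ | $-1$ | $1$ |
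| $(A_i,A_i)$ | $q_i^-$ | $q_i^+$ | $-2+1$ | $-1+2$ |
| $(A_i,\emptyset)$ | $q_i^+$ | $p_i^-$ | $-1$ | $1$ |
| $(A_i,A_{i+1})$, $i<s$ | $p_i^-$ | $p_i^+$ | $1-2$ | $2-1$ |

Every label runs from $-1$ to $1$. The true values differ from the nominal ones by at most $6\tau+o(1)$. Condition 2 therefore holds with tolerance $7\tau$. □

Start from one leaf with $\varphi=-y$ and $U=x$, and the points $(-1,0)$ and $(1,0)$. This is a chain of length one for every positive tolerance. Applying Lemma 2 $k$ times gives a planar tree with $2^k$ leaves and a chain of length $s_k=(2\cdot4^k+1)/3$.

### D.2 One Exponential Family for All Sizes

In the $k$-th chain, write the zero line of $\varphi_{A_i}$ as $y=\Lambda_i(x)$. Let $(x_i,\Lambda_i(x_i))$ be the midpoint of its segment. Every other nonempty branch is negative there. This has two consequences:

- $\Lambda_i(x_i)>\Lambda_j(x_i)$ for $j\ne i$.
- For some $\eta_k>0$, each $A_i$ is the unique best branch at $(x_i,\Lambda_i(x_i)-t)$ for all $0<t\le\eta_k$, even when the empty branch is included.

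Coordinate changes $(x,y)\mapsto(x+a,\ cy+bx+d)$ with $c>0$ preserve these properties and multiply $\eta_k$ by $c$.

Now number the lines of all the chains consecutively, after an initial line $\Lambda_1\equiv0$. Let $J_k$ be the last index belonging to chain $k$. Set $t_1=0$, and place the chains in turn:

1. Stretch chain $k$ vertically until $\eta_k\ge J_k\ln2$.
2. Translate it so that all its $x_j$ are at least $t_k+1$. Let $t_{k+1}$ be the largest of them.
3. Add $b(x-t_k-\frac12)$ to the vertical coordinate, with $b$ large.

For large $b$, every line of chain $k$ has slope greater than $k$ and is negative on $(-\infty,t_k]$. At its own point $x_j$, it exceeds all the lines placed before chain $k$. Moreover, every leaf score of the $k$-th tree has a positive coefficient of $x$.

Define
$$\psi^*(\theta)=\ln\sum_{j\ge1}2^{-j}e^{\Lambda_j(\theta)} .$$
Since $t_k\to\infty$, all but finitely many $\Lambda_j(\theta)$ are negative at any given $\theta$, and the sum is finite. It is the Laplace transform of a positive measure on the slopes of the lines. These slopes are nonnegative and unbounded, and include 0. Thus $\psi^*$ is a log-partition function and a potential, and its derivative has range $(0,\infty)$.

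Substitute $(x,y)=(\theta,\psi^*(\theta))$. Every leaf score becomes $a+f\theta-w\psi^*$ with $f,w>0$, which is a bell. Each planar tree thus becomes a score tree.

At $x_j$, the line $\Lambda_j$ lies strictly above all the others. Hence
$$\Lambda_j(x_j)-j\ln2<\psi^*(x_j)<\Lambda_j(x_j),$$
and the corresponding branch is exposed. The $k$-th score tree has fewer than $2^{k+1}$ nodes and at least $s_k$ exposed branches. Lemma 1 completes the proof. □

## References

(Abe & Li 96) N. Abe and H. Li. Learning word association norms using tree cut pair models. *ICML*, 1996.

(Brent 74) R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21, 1974.

(Carstensen 83) P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

(Fan & Guan 18) Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics* 46, 2018.

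(Johnson 13) N. A. Johnson. A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *Journal of Computational and Graphical Statistics* 22, 2013.

(Kolmogorov et al. 16) V. Kolmogorov, T. Pock and M. Rolínek. Total variation on a tree. *SIAM Journal on Imaging Sciences* 9, 2016.

(Li & Abe 95) H. Li and N. Abe. Generalizing case frames using a thesaurus and the MDL principle. arXiv:cmp-lg/9507011, 1995.

(Li & Han 26) L. Li and S. Han. Nonlinear optimization over trees with binary coupling decisions. Preprint, Optimization Online, 2026.

(Maidstone et al. 17) R. Maidstone, T. Hocking, G. Rigaill and P. Fearnhead. On optimal multiple changepoint algorithms for large data. *Statistics and Computing* 27, 2017.

(Montúfar et al. 14) G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. *NIPS*, 2014.

(Reiss et al. 06) F. Reiss, M. Garofalakis and J. M. Hellerstein. Compact histograms for hierarchical identifiers. *VLDB*, 2006.

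(Rigaill 15) G. Rigaill. A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{max}$ change-points. *Journal de la Société Française de Statistique* 156, 2015.

(Sharir & Agarwal 95) M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

(Sleator & Tarjan 83) D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26, 1983.
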